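\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\lambda_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The critical weight for the leader in a Stackelberg strategy for the heat equation with a boundary follower.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical problem of \cite{V}, a boundary follower drives a heat equation to zero at time $T$, and the leader is required to decay exponentially as $t\to T$. We determine how fast this decay must be. For a smooth domain and a follower region with Lipschitz edge, the threshold is $e^{-\Psi(x)/(T-t)}$, where $\Psi$ is the unique positive viscosity solution of a fully nonlinear elliptic problem. If the leader's exponent is strictly larger than $\Psi$ on the closure of its region, a leader-follower pair with follower of least $L^2$ norm exists for every globally Lipschitz $C^1$ nonlinearity vanishing at zero. If the exponent is smaller at one point, then for a Baire generic continuous potential $a(x,t)$ a generic leader admits no follower. For controls on opposite sides at distance $L$, the generic critical exponent is $L^2/4$ on an interval and about $1.214L^2$ on a periodic slab. On the same slab without potential it is $L^2/2$.
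\end{abstract}

\section{Introduction and main results}

In the strategy introduced in \cite{CFTV} and developed for boundary controls in \cite{V}, the follower must bring the state to zero whatever the leader does. This is possible only if the leader switches off before the final time. Those works impose this through a weight on the leader that dominates a Carleman weight with two large unspecified parameters. We ask: \emph{what is the smallest weight for which the follower can answer every leader?}

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We also allow the periodic slab $\Omega=(0,L)\times\mathbb T^{n-1}$, where $\mathbb T=\R/2\pi\mathbb Z$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The follower acts on a nonempty relatively open set $\gamma\subset\Gamma$. We assume throughout:
\begin{itemize}
\item[(H)] For each $x_0\in\overline\gamma$ there are $c\in(0,1)$, $r_j\to0^+$ and $x_j\in\Gamma$ such that $|x_j-x_0|\le r_j$ and $\Gamma\cap B(x_j,cr_j)\subset\gamma$.
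\end{itemize}
This holds if the edge of $\gamma$ in $\Gamma$ is Lipschitz or empty. Let $F(x,t,y)$ be measurable in $(x,t)$ and $C^1$ in $y$, and suppose that for some $M>0$
\begin{equation}\label{F}
F(x,t,0)=0,\qquad |\partial_yF|\le M .
\end{equation}
The leader acts on a nonempty relatively open set $\sigma\subset\Gamma$ disjoint from $\gamma$, or on a nonempty open set $\omega\subset\Omega$:
\begin{equation}\label{sys}
\begin{cases}
y_t-\Delta y+F(x,t,y)=0&\text{in }Q,\\
y=f1_\gamma+v1_\sigma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\quad
\begin{cases}
y_t-\Delta y+F(x,t,y)=v1_\omega&\text{in }Q,\\
y=f1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
We treat both systems together and write $\cO$ for $\sigma$ or $\omega$. All potentials and controls are real.

\begin{definition}
For $\psi\in C(\Ob)$ with $\psi\ge0$, consider the Hilbert spaces
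\[
\mathcal V_\psi=\{v:\ e^{\psi(x)/(T-t)}v\in L^2(\cO\times(0,T))\},\qquad \mathcal F=L^2(\gamma\times(0,T)).
\]
Given $y_0\in L^2(\Omega)$, a leader $v$ is \emph{feasible} if some $f\in\mathcal F$ gives $y(T)=0$. The set of such $f$ of least norm is denoted by $\Phi[v]$. For $\alpha>0$, an open set $Q_d\subset Q$ and $y_d\in L^2(Q_d)$, put
\[
P(v;f)=\frac\alpha2\int_{Q_d}|y-y_d|^2+\frac12\|v\|^2_{\mathcal V_\psi}.
\]
\end{definition}

\noindent\textbf{Stackelberg control strategy:}
\begin{enumerate}
\item The follower answers each $v\in\mathcal V_\psi$ with some $f\in\Phi[v]$.
\item The leader seeks $\hat v\in\mathcal V_\psi$ and $\hat f\in\Phi[\hat v]$ such that
\begin{equation}\label{lead}
P(\hat v;\hat f)=\inf\{P(v;f):\ v\in\mathcal V_\psi,\ f\in\Phi[v]\}.
\end{equation}
\end{enumerate}

\begin{remark}
The follower of \cite{V} minimizes a functional that itself contains Carleman weights. We use the plain $L^2$ norm so that no weight is fixed in advance. The followers of \cite{V} belong to $\mathcal F$, so our negative results apply to them too.
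\end{remark}

By duality, the question concerns the best weight $e^{-\psi/t}$ in an integrated observability inequality. Some such weight is provided by \cite{FI}. The best constant $\psi$ has been studied for time-independent operators, mostly with distributed observation. Fern\'andez-Cara and Zuazua \cite{FZ} bounded it from below by means of explicit Gaussians. Ervedoza and Zuazua \cite{EZ} bounded it from above under the geometric control condition, and their bound is sharp in dimension one and in radial configurations. Dard\'e and Ervedoza \cite{DE} proved a Carleman estimate with $\psi=(L^2-x^2)/4$ on an interval. Laurent and L\'eautaud \cite{LL} showed that for observation from a ball of radius $r$ the constant is $O(|\log r|^2)$, and that this order is attained in certain rotationally symmetric geometries. Recently Boulard, Hayat and Tr\'elat \cite{BHT} proved the general lower bound $\mathcal L^2/4$, where $\mathcal L$ is the largest distance to the observation set. To our knowledge, no matching bounds were available in a general geometry. We obtain them, at every point, for generic potentials.

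\subsection{Main results and plan of the paper.}

Let $\lm$ denote the largest eigenvalue of a symmetric matrix, and define
\[
E[\psi]=H(\nabla\psi,\nabla\psi)+\big(|\nabla\psi|^2+\psi\big)\lm(H),\qquad H=D^2\psi+\tfrac12 I .
\]
The critical weight will be the positive solution of
\begin{equation}\label{HJ}
E[\Psi]=0\ \text{ in }\Omega,\qquad \Psi=0\ \text{ on }\overline\gamma,\qquad \partial_\nu\Psi=0\ \text{ on }\Gamma\setminus\overline\gamma .
\end{equation}
A smooth function $\varphi$ \emph{touches $\psi$ from above} at $x_0$ if $\varphi(x_0)=\psi(x_0)$ and $\varphi\ge\psi$ near $x_0$ in $\Ob$. Touching from below is defined in the same way.

\begin{definition}
A \emph{subsolution} of \eqref{HJ} is an upper semicontinuous $\psi:\Ob\to[0,\infty)$ that vanishes on $\overline\gamma$ and has the following property. If $\varphi$ touches $\psi$ from above at $x_0$ and $\psi(x_0)>0$, then $E[\varphi](x_0)\ge0$ when $x_0\in\Omega$, and $\partial_\nu\varphi(x_0)\le0$ when $x_0\in\Gamma$.

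A \emph{supersolution} is a lower semicontinuous $\psi:\Ob\to[0,\infty)$ that is positive outside $\overline\gamma$ and has the following property. If $\varphi$ touches $\psi$ from below at $x_0\notin\overline\gamma$, then $E[\varphi](x_0)\le0$ when $x_0\in\Omega$, and $\partial_\nu\varphi(x_0)\ge0$ when $x_0\in\Gamma$.

A \emph{solution} is a function that is both.
\end{definition}

\begin{theorem}\label{main}
Under the above assumptions, \eqref{HJ} has a unique solution $\Psi\in C(\Ob)$. For every $T>0$ and both systems in \eqref{sys}, the following holds.
\begin{enumerate}
\item[(i)] Let $\psi>\Psi$ on $\overline\cO$, let $F$ satisfy \eqref{F} and let $y_0\in L^2(\Omega)$. Then $\Phi[v]\ne\emptyset$ for all $v\in\mathcal V_\psi$, and
\[
\|f\|_{\mathcal F}\le C\big(\|v\|_{\mathcal V_\psi}+\|y_0\|_{L^2(\Omega)}\big),\qquad f\in\Phi[v],
\]
where $C$ depends on $F$ only through $M$. Problem \eqref{lead} has a solution.
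\item[(ii)] There is a dense $G_\delta$ set $\mathcal G\subset C(\overline Q)$, independent of $\cO$, $\psi$ and $y_0$, with this property. If $F=a(x,t)y$ with $a\in\mathcal G$, and $\psi<\Psi$ at some point of $\overline\cO$, then the feasible leaders form a meagre subset of $\mathcal V_\psi$.
\end{enumerate}
\end{theorem}

For $F=ay$, let $k_*(a)$ be the infimum of the constants $k\ge0$ such that every $v\in\mathcal V_k$ is feasible. Theorem \ref{main} gives
\[
k_*(a)\le\sup_\cO\Psi\quad\text{for all }a\in L^\infty(Q),\qquad\text{with equality for }a\in\mathcal G .
\]
Our second result evaluates the threshold.

\begin{theorem}\label{values}
\begin{enumerate}
\item[(i)] If $\Omega=(0,L)$ and $\gamma=\{L\}$, then $\Psi=(L^2-x^2)/4$.
\item[(ii)] Let $n\ge2$, $\Omega=(0,L)\times\mathbb T^{n-1}$, $\gamma=\{x_1=L\}$ and $\sigma=\{x_1=0\}$. Then
\[
k_*(0)=\frac{L^2}2,\qquad k_*(a)=L^2\Big(\int_0^1\sqrt s\,e^{s/2}ds\Big)^{-2}\approx1.214\,L^2\quad\text{for }a\in\mathcal G .
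\]
\item[(iii)] If $\Omega\subset\R^n$ has inradius $R$ and $\gamma=\Gamma$, then $\max\Psi\ge R^2/4$, with equality if and only if $\Omega$ is a ball.
\item[(iv)] Let $n\ge2$ and $x_0\in\Gamma$. There is $c>0$ such that, for each $x\in\Ob\setminus\{x_0\}$ and all sufficiently small $r$, the inclusion $\gamma\subset B(x_0,r)$ implies $\Psi(x)\ge c|\log r|^2$.
\end{enumerate}
\end{theorem}

By (ii), an arbitrarily small potential can more than double the critical exponent. By (iv), the growth found in \cite{LL} for special geometries has a boundary counterpart in every domain once the potential is generic.

Section 2 constructs $\Psi$. Local Carleman estimates show that the largest growth rate of adjoint states is a subsolution. A Perron construction shows that the largest rate we can produce with small perturbations of the potential is a supersolution. A comparison principle, proved in the appendix, identifies the two. Theorem \ref{main} is completed in Section 3, and Theorem \ref{values} is proved in Section 4.

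Several ingredients are classical. The condition $E<0$ is H\"ormander's sub-ellipticity condition for the weight $e^{-\psi/t}$, and the complex phases available when it fails also go back to \cite{H}. Gluing approximate solutions and defining the potential as a quotient is the method behind the counterexamples of \cite{A,M}; see \cite{DZZ} for its use in observability with large potentials. Relaxed limits and Perron's method for viscosity solutions are described in \cite{CIL}.

\subsection{Preliminaries}

Fix $d\in C^\infty(\Ob)$, positive in $\Omega$ and equal to the distance to $\Gamma$ near $\Gamma$.

Solutions of \eqref{sys} are defined by transposition and belong to $L^2(Q)\cap C([0,T];H^{-1}(\Omega))$. For the heat equation, the map from initial, source and boundary data in $L^2$ to $y\in L^2(Q)$ is compact \cite{LM}. Subtracting the solution for $F=0$ and using \eqref{F}, one sees that \eqref{sys} is well posed. In the same way, weak $L^2$ convergence of the controls implies strong convergence of $y$ in $L^2(Q)$ and weak convergence of $y(T)$.

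We write the adjoint equation forward in time:
\begin{equation}\label{adj}
p_t-\Delta p+ap=0\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\qquad p(0)\in H^1_0(\Omega).
\end{equation}
Put $\check g(x,t)=g(x,T-t)$. Let $\mathcal Cp=-\partial_\nu p$ on subsets of $\Gamma$, and $\mathcal Cp=p$ on subsets of $\Omega$. If $F=ay$ and $p$ solves \eqref{adj} with potential $\check a$, then
\begin{equation}\label{dual}
\langle y(T),p(0)\rangle=\int_\Omega y_0\,p(T)+\int_{\cO\times(0,T)}\check v\,\mathcal Cp-\int_{\gamma\times(0,T)}\check f\,\partial_\nu p .
\end{equation}
We use two standard results. The first follows from the global Carleman inequality of \cite{FI}. The second is local parabolic regularity \cite{LSU}.

\begin{proposition}\label{obs}
If $\|a\|_\infty\le M$, the solutions of \eqref{adj} satisfy $\|p(t)\|_{L^2(\Omega)}\le Ce^{C/t}\|\partial_\nu p\|_{\mathcal F}$ for $0<t\le T$, with $C=C(\Omega,\gamma,T,M)$.
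\end{proposition}

\begin{proposition}\label{loc}
Let $x\in\Ob$, $r\le r_0(\Omega)$ and $Q_r=(\Omega\cap B(x,r))\times(t-r^2,t)$. Suppose that $w_t-\Delta w+aw=g$ in $Q_r$, $w=0$ on $\Gamma$, and $r^2|a|\le\Lambda$. Then
\[
|w(x,t)|+r|\nabla w(x,t)|\le C(\Omega,\Lambda)\big(r^{-1-n/2}\|w\|_{L^2(Q_r)}+r^2\|g\|_{L^\infty(Q_r)}\big).
\]
The scaled H\"older norms of $w$ and $r\nabla w$ on $Q_{r/2}$ obey the same bound.
\end{proposition}

The next lemma is proved in the appendix.

\begin{lemma}[Comparison]\label{comp}
Every subsolution of \eqref{HJ} lies below every supersolution.
\end{lemma}

We record two identities, both obtained by direct computation. For $\zeta\in\R^n$ put $\tilde\zeta=\zeta/\sqrt{1+|\zeta|^2}$. If $u>0$, then $E[u^2/4]=\frac18u^3(1+|\nabla u|^2)\,G(u,\nabla u,D^2u)$, where
\begin{equation}\label{G}
G(u,\zeta,A)=\max_{|e|=1}\Big\{A(e,e)+A(\tilde\zeta,\tilde\zeta)+\frac{1+|\zeta|^2+(\zeta\cdot e)^2}{u}\Big\}.
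\end{equation}
We shall rescale time by $t=h\tau$, with $h$ small, and write $z=(x,\tau)\in Z=\Ob\times(0,\infty)$. The symbols $\nabla$ and $D^2$ refer to $x$, while $\phi''$ is the Hessian in $z$. For a real function $\phi(z)$ put
\[
m=|\nabla\phi|^2-\phi_\tau,\qquad X=(-2\nabla\phi,1).
\]
If $\phi=\varphi(x)/\tau$, then at $\tau=1$
\begin{equation}\label{br}
m=|\nabla\varphi|^2+\varphi,\qquad \phi''(X,X)+4m\,\lm(D^2\varphi)=4E[\varphi].
\end{equation}

\section{The critical weight.}

\subsection{The upper bound.}

Let $\mathcal A_M$ be the set of solutions of \eqref{adj}, for all potentials with $\|a\|_\infty\le M$, such that $\|\partial_\nu p\|_{\mathcal F}\le1$. Define
\[
\Psi^M(x)=\limsup_{(x',t)\to(x,0^+)}\ \sup_{p\in\mathcal A_M}\ t\log\big(1+|p(x',t)|+|\nabla p(x',t)|\big).
\]
This function is nonnegative and upper semicontinuous. It is bounded by Propositions \ref{obs} and \ref{loc}. If $\varphi$ is continuous, $\varphi\ge\Psi^M$ on a compact set, and $\eps>0$, then on that set
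\begin{equation}\label{up}
|p|+|\nabla p|\le e^{(\varphi+\eps)/t}\qquad\text{for all small }t\text{ and all }p\in\mathcal A_M .
\end{equation}

\begin{lemma}[Local Carleman inequality]\label{carl}
Let $U$ be open and relatively compact in $Z$, and let $\phi$ be smooth. Suppose that, for a constant $\lambda$, we have $D^2\phi\le\lambda I$ and $\phi''(X,X)+4\lambda m<0$ on $\overline U$. Then there is $c>0$ such that, for small $h$,
\[
ch\|e^{-\phi/h}p\|^2+2h^3\int_{\Gamma\times(0,\infty)}\partial_\nu\phi\,e^{-2\phi/h}|\partial_\nu p|^2\le\|e^{-\phi/h}(h\partial_\tau-h^2\Delta)p\|^2
\]
for all real $p\in H^{2,1}$ supported in $U$ and vanishing on $\Gamma$. The norms are those of $L^2(Z)$.
\end{lemma}

\begin{proof}
By density we may take $p$ smooth. With $w=e^{-\phi/h}p$, the right-hand side is $\|A_1w+A_2w\|^2$, where
\[
A_1=-h^2\Delta-m,\qquad A_2=h(\partial_\tau-2\nabla\phi\cdot\nabla-\Delta\phi).
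\]
Since $m_\tau-2\nabla\phi\cdot\nabla m=-\phi''(X,X)$, integration by parts gives
\begin{align*}
2\langle A_1w,A_2w\rangle={}&-h\int\big[\phi''(X,X)w^2+4D^2\phi(h\nabla w,h\nabla w)\big]\\
&+h^3\int\Delta^2\phi\,w^2+2h^3\int_{\Gamma\times(0,\infty)}\partial_\nu\phi\,|\partial_\nu w|^2 .
\end{align*}
Also $\|h\nabla w\|^2=\int mw^2+\langle A_1w,w\rangle$. Hence the interior terms are at least
\[
2ch\|w\|^2-Ch\|A_1w\|\|w\|-Ch^3\|w\|^2
\]
for some $c>0$. Add $\|A_1w\|^2$ and take $h$ small.
\end{proof}

\begin{proposition}\label{sub}
$\Psi^M$ is a subsolution of \eqref{HJ}.
\end{proposition}

\begin{proof}
In Steps 1 and 2, $\varphi$ touches $\Psi^M$ from above at $x_0$, and $\varphi(x_0)>0$.

\textbf{Step 1.} We claim that $E[\varphi](x_0)\ge0$ if $x_0\in\Omega\cup\gamma$, or if $x_0\in\Gamma$ and $\partial_\nu\varphi(x_0)>0$.

Suppose not. Put $z_0=(x_0,1)$ and $\phi=\varphi(x)/\tau+|z-z_0|^4$. By \eqref{br}, Lemma \ref{carl} applies in a neighbourhood $U$ of $z_0$, with $\lambda$ slightly larger than $\lm(D^2\varphi(x_0))$. Shrink $U$ so that $\varphi\ge\Psi^M$ and $\phi>0$ on $\overline U$, and $\partial_\nu\phi\ge0$ at the points of $\overline U$ with $x\in\Gamma\setminus\gamma$. Let $\chi\in C_c^\infty(U)$ equal $1$ near $z_0$.

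For $p\in\mathcal A_M$, apply the lemma to $\chi\,p(x,h\tau)$. The potential contributes at most $Ch^4\|e^{-\phi/h}\chi p\|^2$, which is absorbed. The terms containing derivatives of $\chi$ are exponentially small by \eqref{up}, since $|z-z_0|$ is bounded below on their support. The boundary term on $\gamma$ is exponentially small because $\phi>0$. Therefore
\[
\|e^{-\phi/h}\chi\,p(x,h\tau)\|\le e^{-\eps/h}
\]
for some $\eps>0$, uniformly in $p$. Proposition \ref{loc} with $r=h$ gives
\[
|p(x,h)|+|\nabla p(x,h)|\le h^{-C}e^{(\phi(x,1)-\eps)/h}
\]
for $x$ near $x_0$. Thus $\Psi^M(x_0)\le\max(0,\varphi(x_0)-\eps)$, a contradiction.

\textbf{Step 2.} Let $x_0\in\Gamma$. We claim that $x_0\notin\gamma$ and $\partial_\nu\varphi(x_0)\le0$. For any $\mu,K>0$, the function $\varphi_1=\varphi+\mu d-Kd^2$ also touches $\Psi^M$ from above at $x_0$. If the claim fails, choose $\mu$ so that $\partial_\nu\varphi_1(x_0)$ is nonzero, and positive in the case $x_0\notin\gamma$. The last term of $\varphi_1$ adds $-2K\nu\otimes\nu$ to the Hessian at $x_0$. So $E[\varphi_1](x_0)<0$ for large $K$, which contradicts Step 1.

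\textbf{Step 3.} It remains to show that $\Psi^M=0$ on $\overline\gamma$. Suppose that $b=\Psi^M(x_0)>0$ at some $x_0\in\overline\gamma$, and take $c,r_j,x_j$ from (H). Use the coordinates $\xi=(\xi',\xi_n)=(x-x_j)/r_j$, rotated so that the inner normal at $x_j$ is the last basis vector. The sets $\Ob\cap\overline B(x_j,2r_j)$ converge to the half ball $\{|\xi|\le2,\ \xi_n\ge0\}$, and $\Gamma$ converges in $C^1$ to its flat face. Let
\[
\rho(\xi)=|\xi|^2+\tfrac1{10}\xi_n\big(c^2/4-|\xi'|^2\big).
\]
This function has no critical point in the half ball, and $\partial_n\rho<0$ where $\xi_n=0$ and $|\xi'|\ge c$. So, for large $j$, $|\nabla_\xi\rho|$ is bounded below on $\Ob\cap\overline B(x_j,2r_j)$, and $\partial_\nu\rho>0$ at its points in $\Gamma\setminus\gamma$. Moreover $\rho\le2$ for $|\xi|\le1$, $\rho\ge3$ for $|\xi|=2$, and $\rho\ge-1$ for $|\xi|\le2$.

Fix $N$ with $N|\nabla_\xi\rho|^2\ge2|D^2_\xi\rho|+1$ on these sets, and then $\delta>0$ with $\delta e^N<b$. Let $x_*$ maximize $\Psi^M+\delta e^{-N\rho}$ on $\Ob\cap\overline B(x_j,2r_j)$. The value at $x_0$ is at least $b+\delta e^{-2N}$, while on $|\xi|=2$ the values are at most $b+o(1)+\delta e^{-3N}$. Hence, for large $j$, $x_*$ lies in the open ball and $\Psi^M(x_*)>0$. A function $\varphi=\mathrm{const}-\delta e^{-N\rho}$ touches $\Psi^M$ from above at $x_*$, so $x_*\in\Omega$ by Step 2. But at $x_*$
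\[
E[\varphi]\le(\delta Ne^{-N\rho})^3r_j^{-4}|\nabla_\xi\rho|^2\big(2|D^2_\xi\rho|-N|\nabla_\xi\rho|^2\big)+O(r_j^{-2}),
\]
which is negative for large $j$. This contradicts Step 1.
\end{proof}

\subsection{The lower bound.}

Let $V(x)$ be a real polynomial. In the slab we take instead a polynomial in $x_1$ and in the sines and cosines of the other variables. In both cases $V$ is entire, and such functions are dense in $C(\Ob)$. Put $L_h=h\partial_\tau-h^2\Delta+h^2V$.

\begin{definition}
Let $\kappa:Z\to[0,\infty)$ be locally Lipschitz, vanish for $x\in\gamma$, and tend to $0$ uniformly as $\tau\to\infty$. We call $\kappa$ a \emph{profile} if, for every compact interval $I\subset(0,\infty)$ and every $N$, there are $J$ and $C$ with the following property. For all small $h$ there exist $q_1,\dots,q_J\in C^\infty(\Ob\times I;\mathbb C)$, vanishing on $\Gamma$, such that
\begin{equation}\label{prof}
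C^{-1}d\,e^{\kappa/h}\le\max_j|q_j|\le Ce^{\kappa/h},\qquad |L_hq_j|\le Ch^Ne^{\kappa/h}.
\end{equation}
We set $\Psi_V(x)=\sup\{\kappa(x,1):\ \kappa\text{ is a profile}\}$.
\end{definition}

The function $0$ is a profile: take $q_1=e^{-\lambda_1h\tau}e_1(x)$, where $(\lambda_1,e_1)$ is the first Dirichlet eigenpair of $-\Delta+V$, and use Hopf's lemma. The maximum of two profiles is a profile, by joining the two families. If $\kappa$ is a profile and $\lambda>0$, then so is $\lambda\kappa(x,\lambda\tau)$: take the family with parameter $h/\lambda$ and evaluate it at $(x,\lambda\tau)$. Hence $\Psi_V$ is lower semicontinuous, and
\begin{equation}\label{scal}
\sup_\kappa\kappa(x,\tau)=\Psi_V(x)/\tau .
\end{equation}

A \emph{phase} is a polynomial $S$ of degree at most two in $x$, with complex coefficients smooth in $\tau$ on an interval, such that $S_\tau=\nabla S\cdot\nabla S$. The dot product is bilinear. In the slab, phases are used only on balls small enough to carry Euclidean coordinates. Phases allow us to raise a profile.

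\begin{lemma}\label{bump}
Let $U=(B\cap\Ob)\times I'$, where $B$ is an open ball and $I'\subset(0,\infty)$ is an open interval. Let $S$ be a phase defined near the closure $\overline U$ of $U$ in $Z$. If $I'$ is unbounded, suppose that $\Re S\to0$ uniformly on $B$ as $\tau\to\infty$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\overline B\subset\Omega$;
\item[(b)] $\overline B\cap\overline\gamma=\emptyset$, and $|\nabla d|=1$ and $\Re\nabla S\cdot\nabla d>0$ on $\overline U$.
\end{enumerate}
Let $\kappa$ be a profile with $\kappa>\Re S$ on the boundary of $U$ in $Z$. Then the function equal to $\max(\kappa,\Re S)$ in $U$ and to $\kappa$ elsewhere is a profile.
\end{lemma}

\begin{proof}
Fix $I$ and $N$. We have
\[
e^{-S/h}L_h(e^{S/h}b)=\mathcal Lb:=h\mathcal Tb+h^2(V-\Delta)b,\qquad \mathcal T=\partial_\tau-2\nabla S\cdot\nabla-\Delta S .
\]
We construct $b$, vanishing on $\Gamma$, such that $\mathcal Lb=O(h^N)$, $|b|+h|\nabla b|\le C$ and $|b|\ge d/C$ on compact subsets of $\overline U$.

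\textbf{Step 1.} Let $b_0=\exp\int\Delta S\,d\tau$, which depends only on $\tau$, and solve $\mathcal Tb_j=(\Delta-V)b_{j-1}$ for $j\ge1$. The characteristic system $\dot x=-2\nabla S$ is affine, so it has a global flow on $\mathbb C^n$. Integration along this flow gives solutions that are entire in $x$ and smooth in $\tau$. In case (a), take $b=\sum_{j\le N}h^jb_j$.

\textbf{Step 2.} In case (b) we add a boundary layer. Put $\mu=2\nabla S\cdot\nabla d$, so that $\Re\mu>0$. For a function $\beta(z,s)$,
\[
\mathcal L\big[\beta(z,d/h)\big]=\big[-(\partial_s^2+\mu\partial_s)\beta+h\mathcal L_1\beta+h^2\mathcal L_2\beta\big]_{s=d/h},
\]
where $\mathcal L_1,\mathcal L_2$ are differential operators with smooth coefficients depending only on $z$. They preserve the space $\mathcal E$ of functions $e^{-\mu s}\pi$, with $\pi$ a polynomial in $s$ whose coefficients are smooth in $z$. We have $(\partial_s^2+\mu\partial_s)(e^{-\mu s}\pi)=e^{-\mu s}(\pi_{ss}-\mu\pi_s)$. So we can solve successively in $\mathcal E$
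\[
(\partial_s^2+\mu\partial_s)\beta_j=\mathcal L_1\beta_{j-1}+\mathcal L_2\beta_{j-2},\qquad\beta_j|_{s=0}=-b_j,
\]
starting from $\beta_{-1}=0$ and $\beta_0=-b_0e^{-\mu s}$. Take $b=\sum_{j\le N}h^j\big(b_j+\beta_j(z,d/h)\big)$. Then $\mathcal Lb=O(h^N)$ and
\[
b=b_0(1-e^{-\mu d/h})+O\big(h\min(1,d/h)\big).
\]
The lower bound follows from $|1-e^{-\mu s}|\ge1-e^{-s\Re\mu}$.

\textbf{Step 3.} The set $\{z\in\overline U:\ \tau\in I,\ \Re S\ge\kappa\}$ is a compact subset of $U$. Let $\chi\in C_c^\infty(U)$ equal $1$ near it, and add $\chi be^{S/h}$ to the family of $\kappa$. For $\tau\in I$, the derivatives of $\chi$ are supported where $\Re S\le\kappa-\eps$, for some $\eps>0$. So \eqref{prof} holds for the new function. That function equals $\kappa$ near the boundary of $U$, and the other requirements are immediate.
\end{proof}

The next proposition turns a profile into exact solutions. The difficulty is that a real approximate solution has many zeros, where one cannot divide the error by the solution. We move the error away from them with a damping term.

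\begin{proposition}\label{real}
Let $a_0\in C(\overline Q)$ equal $V(x)$ for small $t$. Let $\cO'$ be a nonempty open subset of $\Omega$ or of $\Gamma$, and let $0<k<\sup_{\cO'}\Psi_V$. For small $h$ there are $a_h\in C(\overline Q)$ and a solution $p_h$ of \eqref{adj} with potential $a_h$ such that
\[
\|a_h-a_0\|_\infty\le h,\qquad\|\partial_\nu p_h\|_{\mathcal F}\le1,\qquad\lim_{h\to0}\|e^{-k/t}\mathcal Cp_h\|_{L^2(\cO'\times(0,h))}=\infty .
\]
\end{proposition}

\begin{proof}
Choose a profile $\kappa$, a nonempty open set $\cO''\subset\cO'$, and small $\eps,\delta>0$ such that
\begin{equation}\label{marg}
\kappa\ge\frac k{1-\delta}+3\eps\quad\text{on }\cO''\times[1,1+\delta].
\end{equation}
Take $\tau_1>2$ with $\kappa(\cdot,\tau_1)\le\eps$. Put $I=[\delta/2,\tau_1]$, $K=2n+4$ and $N=K+4$, and let $q_j$ be as in \eqref{prof}.

\textbf{Step 1.} Let $q=\Re\sum_j\theta_jq_j$, where the $\theta_j$ are independent and uniformly distributed in the unit disc. For $\zeta\in\mathbb C\setminus\{0\}$, the variable $\Re(\theta_j\zeta)$ has density at most $1/|\zeta|$. So the probability that $|q(z)|<\lambda$ is at most $2\lambda/\max_j|q_j(z)|$. The same holds for $\partial_\nu q$, and \eqref{prof} implies $\max_j|\partial_\nu q_j|\ge C^{-1}e^{\kappa/h}$ on $\Gamma$. Define
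\[
D=\{z\in\Omega\times I:|q|<2h^Ke^{\kappa/h}\},\qquad D'=\{z\in\Gamma\times I:|\partial_\nu q|<2h^Ke^{\kappa/h}\}.
\]
The expected volume of $D$ is at most $\int\min(1,Ch^K/d)\le Ch^{K/2}\int d^{-1/2}$. The expected surface measure of $D'$ is at most $Ch^K$. We can therefore fix the $\theta_j$ so that
\[
|D|+|D'|\le Ch^{n+2}.
\]

\textbf{Step 2.} Let $\eta:\Ob\times I\to[0,1]$ be continuous, equal to $0$ where $|q|\le h^Ke^{\kappa/h}$ and to $1$ where $|q|\ge2h^Ke^{\kappa/h}$. Let $\ell$ be a Lipschitz constant of $\kappa$ on $\Ob\times I$, and put $\Lambda=2\ell^2+\ell+1$. Solve
\[
L_hw+\Lambda\eta w=-L_hq,\qquad w=0\ \text{ on }\Gamma,\qquad w(\cdot,\delta/2)=0 .
\]
The solution is continuous, so $W=\sup e^{-\kappa/h}|w|$ is finite. Since $\eta=1$ almost everywhere outside $D$,
\[
|(h\partial_\tau-h^2\Delta+\Lambda)w|\le e^{\kappa/h}g,\qquad g=Ch^N+Ch^2W+\Lambda W1_D .
\]
Pass to the variables $z/h$. The Dirichlet heat kernel is dominated by the Gaussian, so Duhamel's formula gives $e^{-\kappa/h}|w|\le\mathcal K*g$, where for $s>0$
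\[
\mathcal K(x,s)=(4\pi s)^{-n/2}e^{-|x|^2/4s-\Lambda s+\ell(|x|+s)}\le(4\pi s)^{-n/2}e^{-|x|^2/8s-s}.
\]
This kernel belongs to $L^1\cap L^{(n+2)/(n+1)}$. In the slab one uses its periodization, whose norms are bounded uniformly in $h$. In the new variables $D$ has measure at most $Ch$. H\"older's inequality yields
\[
W\le Ch^N+C\big(h^2+h^{1/(n+2)}\big)W,
\]
so $W\le Ch^N$. By Proposition \ref{loc} with $r=h$, we also have $h|\nabla w|\le Ch^Ne^{\kappa/h}$ for $\tau\ge\delta$.

\textbf{Step 3.} Put $p=q+w$, so that $L_hp=-\Lambda\eta w$. On the closed set where $|q|\ge h^Ke^{\kappa/h}$ we have $|p|\ge\frac12h^Ke^{\kappa/h}$. Define $c_h=\Lambda\eta w/(h^2p)$ on that set and $c_h=0$ elsewhere. Then $c_h$ is continuous, and
\[
(L_h+h^2c_h)p=0,\qquad|c_h|\le Ch^{N-K-2}\le h .
\]
By Proposition \ref{loc}, $|p|+h|\nabla p|\le Ce^{\kappa/h}$ for $\tau\ge\delta$.

Now set $t=h(\tau-\delta)$ and $a_h=a_0+c_h(x,\min(\tau,\tau_1))$. Continue $p$ beyond $\tau=\tau_1$ as a solution of \eqref{adj} with potential $a_h$. For $\delta\le\tau\le\tau_1$ we have $|\partial_\nu p|\le C/h$ on $\gamma$, since $\kappa=0$ there. At $\tau=\tau_1$, the $H^1_0$ norm of $p$ is at most $Ch^{-1}e^{\eps/h}$. Hence $p_h=e^{-2\eps/h}p$ satisfies $\|\partial_\nu p_h\|_{\mathcal F}\le1$ for small $h$.

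On $\cO''\times[1,1+\delta]$, outside $D\cup D'$, we have $|\mathcal Cp|\ge h^Ke^{\kappa/h}$ and $(1-\delta)h\le t\le h$. By \eqref{marg}, $e^{-k/t}|\mathcal Cp_h|\ge h^Ke^{\eps/h}$ on a subset of $\cO'\times(0,h)$ of measure at least $h/C$.
\end{proof}

It follows that
\begin{equation}\label{order}
\Psi_V\le\Psi^M\qquad\text{if }M>\|V\|_{L^\infty(\Omega)} .
\end{equation}
Indeed, suppose that $\Psi^M(x_0)<k<\Psi_V(x_0)$. Take $a_0=V$ and $\cO'=\Omega\cap B(x_0,r)$ with $r$ small. Then $p_h\in\mathcal A_M$, and Proposition \ref{real} contradicts \eqref{up}.

\begin{proposition}\label{super}
$\Psi_V$ is a supersolution of \eqref{HJ}.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Let $B=B(x_1,r)$ with $\overline B\subset\Omega$, and let $\xi\in\R^n$ with $|\xi|<r$. We use complex Gaussians, as in \cite{FZ}:
\[
S=-\frac{(x-x_1-i\xi)\cdot(x-x_1-i\xi)}{4\tau},\qquad\Re S=\frac{|\xi|^2-|x-x_1|^2}{4\tau}.
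\]
Apply Lemma \ref{bump} with $\kappa=0$ and $I'=(0,\infty)$. Taking suprema, we find
\begin{equation}\label{seed}
\Psi_V(x)\ge(r^2-|x-x_1|^2)/4\qquad\text{whenever }B(x_1,r)\subset\Omega,
\end{equation}
with $r$ small in the case of the slab. In particular $\Psi_V>0$ in $\Omega$.

\textbf{Step 2.} Let $\varphi$ touch $\Psi_V$ from below at $x_0$. Assume that $x_0\in\Omega$, or that $x_0\in\Gamma\setminus\overline\gamma$ and $\partial_\nu\varphi(x_0)<0$. We claim that $E[\varphi](x_0)\le0$.

Suppose not, and put $\phi=\varphi/\tau$ and $z_0=(x_0,1)$. In both cases $m>0$ at $z_0$. Let $\xi$ be an eigenvector of $D^2\varphi(x_0)$ for the largest eigenvalue, with $|\xi|^2=m$. The vectors $X=X(z_0)$ and $Y=(-2\xi,0)$ are linearly independent, and $\phi''(X,X)+\phi''(Y,Y)>0$ at $z_0$ by \eqref{br}. Choose $c>0$ so that $A=\phi''(z_0)-c\,\mathrm{Id}$ satisfies
\[
A(X,X)+A(Y,Y)=0 .
\]
This is exactly the compatibility condition for the existence of a real symmetric matrix $A'$ with $A'X=-AY$ and $A'Y=AX$. Then $(A+iA')(X+iY)=0$.

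Let $\zeta=\nabla\varphi(x_0)+i\xi$. Let $S$ be the phase such that $S(\cdot,1)$ has, at $x_0$, value $\varphi(x_0)$, gradient $\zeta$, and Hessian equal to the spatial block of $A+iA'$. It exists near $\tau=1$, because its coefficients solve a system of ordinary differential equations. We have
\[
\Re S_\tau(z_0)=|\nabla\varphi(x_0)|^2-|\xi|^2=\phi_\tau(z_0).
\]
Differentiating $S_\tau=\nabla S\cdot\nabla S$ shows that $S''(z_0)$ annihilates $(-2\zeta,1)=X+iY$. A symmetric matrix with this property is determined by its spatial block, so $S''(z_0)=A+iA'$. Thus
\[
\Re S=\phi-\tfrac c2|z-z_0|^2+O(|z-z_0|^3).
\]
Take a small neighbourhood $U$ of $z_0$ as in Lemma \ref{bump}. For some $\eps>0$ we have $\Re S+\eps<\Psi_V/\tau$ on the boundary of $U$ in $Z$. By \eqref{scal} and compactness, the maximum of finitely many profiles exceeds $\Re S+\eps$ on that boundary. Lemma \ref{bump}, applied to $S+\eps$, gives $\Psi_V(x_0)\ge\varphi(x_0)+\eps$. This is a contradiction.

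\textbf{Step 3.} Suppose that $\varphi$ touches $\Psi_V$ from below at $x_0\in\Gamma\setminus\overline\gamma$, with $\partial_\nu\varphi(x_0)<0$. For small $\mu>0$ and any $K>0$, the function $\varphi-\mu d+Kd^2$ has the same two properties. For large $K$ it has $E>0$ at $x_0$, contrary to Step 2. So the boundary condition holds.

Finally, suppose that $\Psi_V(x_0)=0$ at some $x_0\in\Gamma\setminus\overline\gamma$. Take an interior ball tangent at $x_0$. The right-hand side of \eqref{seed} then touches $\Psi_V$ from below with negative normal derivative, which we have just excluded.
\end{proof}

Lemma \ref{comp} and Propositions \ref{sub} and \ref{super} give $\Psi^M\le\Psi_V$ for all $M$ and $V$. Together with \eqref{order}, this shows that there is one function $\Psi$ with
\begin{equation}\label{all}
\Psi=\Psi^M=\Psi_V\qquad\text{for all }M>0\text{ and all }V .
\end{equation}
It is a solution of \eqref{HJ}, hence continuous. It is the only solution by Lemma \ref{comp}.

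\section{Boundary and inner leader controls.}

We now prove assertions (i) and (ii) of Theorem \ref{main}.

\subsection{The linear case.}

Let $\psi>\Psi$ on $\overline\cO$, and define
\[
|v|_*=\sup_{p\in\mathcal A_M}\Big|\int_{\cO\times(0,T)}\check v\,\mathcal Cp\Big| .
\]
By \eqref{all}, \eqref{up} and Propositions \ref{obs} and \ref{loc}, there is $\eps>0$ such that $e^{-\psi/t}|\mathcal Cp|\le Ce^{-\eps/t}$ on $\cO\times(0,T)$ for all $p\in\mathcal A_M$. The functions $e^{-\psi/t}\mathcal Cp$ are also equicontinuous away from $t=0$. They therefore form a relatively compact subset of $L^2(\cO\times(0,T))$. Consequently
\begin{equation}\label{semi}
|v|_*\le C\|v\|_{\mathcal V_\psi},\qquad\text{and}\qquad|v_j|_*\to0\ \text{ if }v_j\rightharpoonup0\text{ in }\mathcal V_\psi .
\end{equation}

Let $F=ay$ with $\|a\|_\infty\le M$. The first two terms on the right of \eqref{dual} define a linear functional of $\partial_\nu p\in\mathcal F$, of norm at most $|v|_*+C\|y_0\|_{L^2(\Omega)}$. The Riesz theorem gives $f\in\mathcal F$ with
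\begin{equation}\label{cost}
y(T)=0,\qquad\|f\|_{\mathcal F}\le|v|_*+C\|y_0\|_{L^2(\Omega)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
\textbf{Step 1.} Let $\cO'$ range over countable bases of nonempty open sets of $\Omega$ and of $\Gamma$. Let $k$ range over the rationals in $(0,\sup_{\cO'}\Psi)$, and $j$ over $\mathbb N$. Denote by $\mathcal Z(\cO',k,j)$ the set of $a\in C(\overline Q)$ such that all solutions of \eqref{adj} satisfy
\[
\|e^{-k/t}\mathcal Cp\|_{L^2(\cO'\times(0,T))}\le j\|\partial_\nu p\|_{\mathcal F}.
\]
This set is closed, since for fixed $p(0)$ the solution depends continuously on $a$ in $L^2(0,T;H^2(\Omega))$. As $V$ varies, the potentials $a_0$ of Proposition \ref{real} are dense in $C(\overline Q)$. By that proposition and \eqref{all}, the set has empty interior. Let $\mathcal G$ consist of those $a$ for which $\check a$ belongs to none of these sets. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$.

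\textbf{Step 2.} For any bounded $a$ and any $j$, the leaders that admit a null control of norm at most $j$ form a closed subset of $\mathcal V_\psi$. If the set of feasible leaders is not meagre, one of these subsets contains a ball. Subtracting the centre and scaling, we find that for $y_0=0$ every $v$ has a null control of norm at most $C\|v\|_{\mathcal V_\psi}$. By \eqref{dual},
\begin{equation}\label{nec}
\|e^{-\psi/t}\mathcal Cp\|_{L^2(\cO\times(0,T))}\le C\|\partial_\nu p\|_{\mathcal F}
\end{equation}
for all solutions with potential $\check a$. If $\psi<\Psi$ at a point of $\overline\cO$, then $\psi<k<\Psi$ on some basic set $\cO'\subset\cO$, with $k$ rational. So \eqref{nec} implies $a\notin\mathcal G$.
\end{proof}

\subsection{The semi-linear case.}

\begin{proof}[Proof of Theorem \ref{main}(i)]
\textbf{Step 1.} For $w\in L^2(Q)$ put $a_w=\int_0^1\partial_yF(x,t,sw)\,ds$, so that $|a_w|\le M$. Let $\mathcal S(w)$ be the set of states of the linear system with potential $a_w$ given by followers satisfying \eqref{cost}. It is nonempty and convex. These states have bounded data and bounded source terms $a_wy$, so they lie in one compact subset of $L^2(Q)$.

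The graph of $\mathcal S$ is closed. Indeed, if $w_j\to w$ and $y_j\to y$ with $y_j\in\mathcal S(w_j)$, then $a_{w_j}y_j\to a_wy$ in $L^2(Q)$, and the followers have a weakly convergent subsequence. Kakutani's theorem gives a fixed point. Hence \eqref{cost} can be achieved for the semi-linear system.

The null controls for $v$ form a weakly sequentially closed set, so their least norm $\mathcal N(v)$ is attained. With \eqref{semi}, this proves that $\Phi[v]\ne\emptyset$ and gives the estimate.

\textbf{Step 2.} Let $y$ be the state for $v$ and some $f\in\Phi[v]$. The nonlinearity $w\mapsto F(x,t,y+w)-F(x,t,y)$ satisfies \eqref{F} with the same $M$. Apply Step 1 to it, with initial datum $0$ and leader $v'-v$, and add the resulting follower to $f$. This gives
\[
\mathcal N(v')\le\mathcal N(v)+|v'-v|_* .
\]
By symmetry and \eqref{semi}, $\mathcal N$ is weakly sequentially continuous on $\mathcal V_\psi$.

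\textbf{Step 3.} A minimizing sequence $(v_j,f_j)$ for \eqref{lead} is bounded, so we may assume that it converges weakly to some $(\hat v,\hat f)$. The limit state vanishes at $T$, and $\|\hat f\|_{\mathcal F}\le\lim\mathcal N(v_j)=\mathcal N(\hat v)$. Thus $\hat f\in\Phi[\hat v]$. Since $P$ is weakly sequentially lower semicontinuous, the pair solves \eqref{lead}.
\end{proof}

\section{Values of the critical weight.}

In this section we prove Theorem \ref{values}.

\subsection{Explicit solutions.}

The operator $E$ is nondecreasing in the Hessian. So a classical solution of \eqref{HJ} in $C^1(\Ob)\cap C^2(\Omega)$ that is positive outside $\overline\gamma$ equals $\Psi$. This proves (i), where $H=0$. It also gives $\Psi=(R^2-|x|^2)/4$ when $\Omega=B(0,R)$ and $\gamma=\Gamma$.

In the slab, a concave function $\psi(x_1)$ has $\lm(H)=\frac12$, because $n\ge2$. The equation becomes
\[
\psi''\psi'^2+\psi'^2+\psi/2=0 .
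\]
For $k>0$, define $\psi$ parametrically by
\[
x_1=\sqrt k\int_0^s\sqrt r\,e^{r/2}dr,\qquad\psi=k(1-s)e^s,\qquad0\le s\le1 .
\]
Then $\psi'=-\sqrt{ks}\,e^{s/2}$ and $\psi''=-(1+s)/(2s)$, so the equation holds and $\psi'(0)=0$. Choose $k$ so that $s=1$ corresponds to $x_1=L$. Then $\psi=\Psi$, and $\Psi=k$ on $\sigma$. This is the generic value in (ii).

For (iii), let $B(x_1,R)\subset\Omega$ and $w=\Psi-(R^2-|x-x_1|^2)/4$. By \eqref{seed}, $w\ge0$, so $\max\Psi\ge R^2/4$. Suppose that equality holds. Then $w(x_1)=0$. If $\vartheta$ touches $w$ from below in $\Omega$, the supersolution property gives $\frac1n\Delta\vartheta+D^2\vartheta(e,e)\le0$ for some vector $e$ with $|e|\le1$. Thus $w$ is a supersolution for Pucci's minimal operator with constants $\frac1n$ and $1+\frac1n$. A nonnegative supersolution of that operator which vanishes at an interior point of a domain vanishes identically \cite[Proposition 4.9]{CC}. Since $\Psi>0$ in $\Omega$, we conclude that $\Omega=B(x_1,R)$.

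\subsection{Small follower regions.}

To prove (iv), let $\rho=|x-x_0|e^{Kd}$. On $\Gamma$ we have $|(x-x_0)\cdot\nu|\le C|x-x_0|^2$ near $x_0$, so $\partial_\nu\rho\le0$ there if $K$ is large. With $e_0=\nabla\rho/|\nabla\rho|$, we have near $x_0$
\[
|\nabla\rho|=1+O(\rho),\qquad D^2\rho=\rho^{-1}(I-e_0\otimes e_0)+O(1).
\]
Let $u=U(\rho)>0$, where $W=2U'$ is nonnegative and nonincreasing. Choose $e\perp e_0$ in \eqref{G} and use $|\nabla u|\le W$. This gives constants $C_1>0$ and $0<\rho_0<1/C_1$, independent of $U$, such that for $\rho<\rho_0$
\[
G(u,\nabla u,D^2u)\ge\frac{|\nabla\rho|^2}2\Big[W\Big(\frac1\rho-C_1\Big)+\frac{W^2W'}{1+W^2}\Big].
\]
The bracket vanishes for the decreasing function $W\ge0$ defined on $(0,\rho_0]$ by
\[
1+W^2=(\rho_0/\rho)^2e^{2C_1(\rho-\rho_0)} .
\]
Extend $W$ by zero for $\rho\ge\rho_0$. Take $U(\rho)=\frac12\int_r^\rho W$ for $\rho\ge r$, and $U=0$ for $\rho\le r$.

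Then $u=0$ on $\overline\gamma$. Where $u>0$, it is $C^1$ and satisfies $\partial_\nu u\le0$ on $\Gamma$. At an interior point with $\rho\ge\rho_0$, a function touching $u$ from above has zero gradient. Its Hessian has $\lm\ge0$, because $u$ is constant on a segment issuing from that point. So $G>0$ there too. Hence $u^2/4$ is a subsolution, and $\Psi\ge u^2/4$. Finally, $\rho W(\rho)$ has a positive limit $c_0$ as $\rho\to0$. Thus $u(x)/|\log r|\to c_0/2$ for every $x\ne x_0$, which proves (iv).

\subsection{The slab without potential.}

It remains to prove that $k_*(0)=L^2/2$. The same constant appears in Lissy's lower bound \cite{Li} for the cost of fast controls on an interval, which also rests on complex analysis. Here we write $x$ for $x_1$. We use that, for $b>0$,
\begin{equation}\label{hyp}
|\Im\zeta|=\Re\sqrt{\zeta^2+2b}\qquad\text{when }\Re\zeta^2=-b .
\end{equation}
This holds because $\zeta^2+2b=-\overline\zeta{}^2$ on that curve.

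\textbf{Step 1.} Let $p$ solve \eqref{adj} with $a=0$ for all $t>0$. A Fourier coefficient of $p$ in the periodic variables, with frequency of length $\mu$, has the form $e^{-\mu^2t}u(x,t)$, where $u$ solves the Dirichlet heat equation on $(0,L)$. Put
\[
g=u_x(L,\cdot),\qquad\|g\|_\mu=\|e^{-\mu^2t}g\|_{L^2(0,\infty)},\qquad\hat u(\zeta,t)=\int_0^Lu(x,t)\sin(\zeta x)\,dx .
\]
Integration by parts gives
\begin{equation}\label{duh}
e^{\zeta^2t}\hat u(\zeta,t)=\hat u(\zeta,0)+\sin(\zeta L)\int_0^te^{\zeta^2s}g(s)\,ds .
\end{equation}
Let $b=\mu^2+1$. For $\Re\zeta^2=-b$, letting $t\to\infty$ yields $|\hat u(\zeta,0)|\le e^{L|\Im\zeta|}\|g\|_\mu$.

The quotient $\hat u(\zeta,0)/\zeta$ is an entire function of $w=\zeta^2$ of order at most $1/2$. Multiply it by $e^{-L\sqrt{w+2b}}$. By \eqref{hyp}, the product is bounded by $\|g\|_\mu$ on the line $\Re w=-b$. By the Phragm\'en--Lindel\"of principle, the bound holds for $\Re w\ge-b$. So, for real $\zeta$ and any $t>0$,
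\[
|\hat u(\zeta,0)|\le|\zeta|e^{L\sqrt{\zeta^2+2b}}\|g\|_\mu\le|\zeta|e^{L^2/2t+t\zeta^2/2+tb}\|g\|_\mu .
\]
Inserting this in \eqref{duh}, we obtain
\[
e^{-\mu^2t}|\hat u(\zeta,t)|\le\Big(|\zeta|e^{L^2/2t-t\zeta^2/2+t}+\min\big(\sqrt t,|\zeta|^{-1}\big)\Big)\|g\|_\mu .
\]
By Plancherel's theorem and summation over the frequencies,
\[
\|p(t)\|_{L^2(\Omega)}\le Ct^{-3/4}e^{L^2/2t}\|\partial_\nu p\|_{L^2(\gamma\times(0,\infty))},\qquad0<t\le T .
\]
The part of the last norm coming from times larger than $T$ is at most $C\|p(T/2)\|_{L^2(\Omega)}$, which is at most $C\|\partial_\nu p\|_{\mathcal F}$ by Proposition \ref{obs}. Proposition \ref{loc}, with $r$ a small multiple of $t$, now gives $|\nabla p|\le Ct^{-C}e^{L^2/2t}\|\partial_\nu p\|_{\mathcal F}$. As in \eqref{cost}, every leader in $\mathcal V_k$ is feasible when $k>L^2/2$.

\textbf{Step 2.} Let $0<k<L^2/2$, and choose $\sqrt{2k}<l<l'<L$. For a large integer $\mu$ define
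\[
U(x,t)=-i\int_\R\zeta\,e^{ix\zeta-t(\zeta^2+\mu^2)}\cosh\big(l\sqrt{\zeta^2+2\mu^2}\big)\,d\zeta .
\]
This function is real and odd in $x$, and it solves $U_t=U_{xx}-\mu^2U$. For $0<t\le1$,
\begin{equation}\label{big}
U_x(0,t)\ge c\,e^{\sqrt2\,l\mu-\mu^2t}.
\end{equation}
The integrand is entire. For $l'\le x\le L$, move the contour to the upper branch of $\Re\zeta^2=-\mu^2$. On the connecting segments $\zeta=\pm R+i\eta$, $0\le\eta\le\sqrt{R^2+\mu^2}$, the integrand is at most
\[
C_\mu R\,e^{lR-x\eta-t(R^2+\mu^2-\eta^2)}.
\]
This is exponentially small as $R\to\infty$, as one sees by treating separately $\eta\le\theta R$ and $\eta\ge\theta R$, with $l/l'<\theta<1$. On the new contour, \eqref{hyp} bounds the integrand by $|\zeta|e^{-(l'-l)\Im\zeta}$, and $|\zeta|\le\sqrt2\Im\zeta$. Hence $|U|+|U_x|\le C$ for $l'\le x\le L$, uniformly in $t$ and $\mu$.

Let $\chi(x)$ be smooth, equal to $1$ on $[0,l']$ and to $0$ near $L$. Write $U^\sharp=U(x,t+\mu^{-2})$, and solve
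\[
w_t-w_{xx}+\mu^2w=2\chi'U^\sharp_x+\chi''U^\sharp
\]
with zero initial and boundary data. By Duhamel's formula, $|w_x|\le C$ uniformly in $\mu$. So $p=(\chi U^\sharp+w)\cos(\mu x_2)$ solves \eqref{adj} with $a=0$, and $\|\partial_\nu p\|_{\mathcal F}\le C$. On the time interval $[\sqrt k/\mu,\sqrt k/\mu+\mu^{-2}]$, \eqref{big} gives
\[
e^{-k/t}\,\partial_x(\chi U^\sharp+w)(0,t)\ge c\,e^{(\sqrt2\,l-2\sqrt k)\mu}-C .
\]
Letting $\mu\to\infty$ shows that \eqref{nec} fails for $\psi=k$. So some leader in $\mathcal V_k$ is not feasible. This completes the proof of Theorem \ref{values}.

\section{Conclusions and further problems.}

The decay imposed on the leader in \cite{V} cannot be removed. For generic potentials its sharp exponent is $\Psi$, which depends neither on $T$ nor on the size of the potential. Exponents above $\Psi$ suffice for all nonlinearities satisfying \eqref{F}.

We have not treated the borderline case in which $\psi\ge\Psi$ on $\overline\cO$ with equality somewhere. Powers of $T-t$ in the weight should matter there. Our necessity result uses potentials that depend on both $x$ and $t$, and the slab shows that a particular potential can have a smaller threshold. In a general domain we do not know the threshold for $a=0$, for generic potentials $a(x)$, or for a given autonomous nonlinearity $F(y)$. It would also be interesting to find the analogue of \eqref{HJ} for the Neumann controls proposed in \cite{V}.

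\appendix
\section{Appendix: proof of Lemma \ref{comp}}

\begin{proof}
Write the subsolution as $u^2/4$ and the supersolution as $w^2/4$, with $u,w\ge0$. Where they are positive, $u$ and $w$ satisfy the corresponding viscosity inequalities for the operator $G$ of \eqref{G}, with the same boundary conditions. Suppose that $b=\max(u-w)>0$.

\textbf{Step 1.} We double the variables with a penalization of the kind used for Neumann problems in \cite{B}:
\[
\Theta(x,y)=\frac{|x-y|^2+\delta^2}{2\delta}\,g(x,y),\qquad g=e^{-K(d(x)+d(y))}.
\]
Let $(x,y)$ maximize $u(x)-w(y)-\Theta(x,y)$ on $\Ob\times\Ob$, and put $\rho=\Theta(x,y)$. The maximum is at least $b-\delta/2$. Along a sequence $\delta\to0$, both points therefore converge to some $x_0$. By semicontinuity, $(u-w)(x_0)=b$, $u(x)-w(y)\to b$ and $\rho\to0$. Since $u(x_0)>0$, we have $x_0\notin\overline\gamma$. So, for small $\delta$, the points $x,y$ lie outside $\overline\gamma$, and
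\[
w(y)\ge c,\qquad\frac1{w(y)}-\frac1{u(x)}\ge c
\]
for some $c>0$ independent of $\delta$.

If $x\in\Gamma$, the exterior ball condition gives $(x-y)\cdot\nu(x)\ge-C_0|x-y|^2$. Fix $K>2C_0$. Then the normal derivative of $\Theta(\cdot,y)$ at $x$ is positive, contrary to the boundary condition for $u$. Likewise, if $y\in\Gamma$, the normal derivative of $-\Theta(x,\cdot)$ at $y$ is negative, contrary to the boundary condition for $w$. Hence $x,y\in\Omega$.

\textbf{Step 2.} The vectors $\zeta=\nabla_x\Theta$ and $\zeta'=-\nabla_y\Theta$ both equal $g\,(x-y)/\delta+O(\rho)$. Consequently
\[
|\zeta-\zeta'|\le C\rho,\qquad\rho\le C\delta(1+|\zeta|^2),\qquad\frac{|\tilde\zeta-\tilde\zeta'|^2}\delta\le\frac{C\rho^2}{\delta(1+|\zeta|^2)}\le C\rho .
\]
Let $\Theta''$ be the Hessian of $\Theta$ at $(x,y)$. By the theorem of sums \cite[Theorem 3.2]{CIL}, for every $\eps>0$ there are symmetric matrices $A,A'$ such that
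\[
G(u(x),\zeta,A)\ge0\ge G(w(y),\zeta',A'),\qquad\operatorname{diag}(A,-A')\le\Theta''+\eps(\Theta'')^2 .
\]
Take $\eps|\Theta''|^2\le\rho$. Differentiating $\Theta$ twice and applying Young's inequality to the mixed term, we get
\[
A(\xi,\xi)-A'(\xi',\xi')\le\frac C\delta|\xi-\xi'|^2+C\rho\big(|\xi|^2+|\xi'|^2\big),\qquad\xi,\xi'\in\R^n .
\]
Let $e$ attain the maximum in $G(u(x),\zeta,A)$, and put $N(\zeta)=1+|\zeta|^2+(\zeta\cdot e)^2$. Then $|N(\zeta)-N(\zeta')|\le C\rho N(\zeta)$. Apply the last displayed inequality to the pairs $(e,e)$ and $(\tilde\zeta,\tilde\zeta')$. We obtain
\[
0\le G(u(x),\zeta,A)-G(w(y),\zeta',A')\le C\rho+\frac{N(\zeta)}{u(x)}-\frac{N(\zeta')}{w(y)}\le N(\zeta)(C\rho-c).
\]
This is impossible for small $\delta$.
\end{proof}

\end{document}
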